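\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{tikz-cd}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\param}{\mathsf{P}}
\newcommand{\inst}{\mathfrak{I}_{\mathfrak{r}}}
\newcommand{\brk}{\mathsf{Brk}}
\newcommand{\fk}{\mathsf{FK}}
\newcommand{\dat}{\mathsf{Dat}}

\title{Nonlinear Feynman--Kac Networks of Size Polynomial in the\\
Time Horizon and the Lipschitz Constant}
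\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks approximate solutions of semilinear parabolic equations with a number of parameters polynomial in the dimension $d$ and in the inverse error $1/\ve$. The known general bounds are exponential in $LT$, where $L$ is the Lipschitz constant of the nonlinearity and $T$ is the time horizon. We show that only the one-sided Lipschitz constant needs to appear in the exponent. For dissipative equations the size is therefore polynomial in $d$, $1/\ve$, $L$ and $T$ simultaneously, with the error measured in the uniform norm. The networks come from a new Monte Carlo method. It solves $u=Pu+f(\cdot,u)$, for any killed Markov chain $P$ that can be simulated and any bounded continuous nonincreasing nonlinearity, at a cost polynomial in the expected lifetime of the chain and in $1/\ve$. It needs no convexity, no Lipschitz bound and no structure on the state space. In particular, $H$ nested conditional expectations joined by monotone $1$-Lipschitz maps can be computed at cost $(2H/\ve)^{O(1)}$. For every Lipschitz constant larger than $1$ the cost is exponential in $H$.
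\end{abstract}

\tableofcontents

\section{Introduction and Motivation}

Rafi, Padgett and Nakarmi \cite{RPN} assemble ReLU networks that have the same structure as the formulas they approximate. Their constructions lead up to a network $\mathsf{E}$ for $\exp(\int f)$, the weight in the Feynman--Kac formula, with a view to solving partial differential equations. Their parameter count grows like $4^n$ in the number $n$ of nested products. Growth of this kind is the main obstacle for the nonlinear Feynman--Kac formula, where the objects being nested are expectations.

For linear equations one expectation suffices, and networks overcome the curse of dimensionality \cite{GHJW}. For semilinear equations the same was proved with multilevel Picard approximations \cite{EHJK,HJKNW,HJKN}. That method has since been extended to Allen--Cahn equations \cite{BHHJK}, elliptic equations \cite{BGJ}, other norms and activations \cite{NN}, and residual networks \cite{MS}. However, Picard iteration needs on the order of $LT$ rounds before it starts to converge, and every round multiplies the cost. To our knowledge, all previous dimension-free bounds for general Lipschitz nonlinearities are at least exponential in $LT$. This is so even when the nonlinearity is nonincreasing, in which case a larger $L$ does not make the equation less stable. Such bounds are not polynomial for long horizons, for stiff reactions, or for Lipschitz constants that grow like a power of the dimension.

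The same difficulty arises for nested expectations in discrete time. The closest result there is that of Chen and Goldberg \cite{CG}. For the convex maps $y\mapsto\max\{g,y\}$ of optimal stopping with $H$ dates, they obtain the cost $\exp(O(\ve^{-2}))H^{O(1/\ve)}$. For a fixed number of dates, Gonon \cite{Gonon} constructs networks of polynomial size.

We replace the sequence of Picard iterates by a two-dimensional array of approximate sub- and supersolutions. Moving in one direction of the array reduces the error in the equation. Moving in the other reduces the error in the argument of the nonlinearity. Every entry is obtained from three neighbours by solving a fixed-point problem whose contraction factor is an absolute constant. The array has logarithmic side length, and so the total cost is polynomial.

The paper contributes the following.
\begin{enumerate}[label=\arabic*.]
\item A Monte Carlo method of polynomial cost for every dissipative semilinear equation over a simulated Markov chain (Theorem \ref{thm:main}).
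\item A polynomial bound for nested expectations with arbitrary monotone $1$-Lipschitz maps, and a proof that the constant $1$ is the exact threshold (Theorem \ref{thm:nested}).
\item Networks $\fk^{\ve}$ for semilinear Kolmogorov equations with size polynomial in $d$, $1/\ve$, $L$, $T$ and $e^{\lambda T}$, where $\lambda$ is the one-sided Lipschitz constant (Theorem \ref{thm:fk}). For a heat equation with a nonincreasing nonlinearity, $\lambda=0$.
\end{enumerate}
Our exponents are absolute constants, but they are very large. These are results about complexity, and for fixed $LT$ the multilevel Picard method has a much better exponent in $\ve$.

Several ingredients are borrowed. Sub- and supersolutions are classical \cite{Sattinger}, and the two regularizations in Definition \ref{def:brk} are proximal steps in the spirit of \cite{Rockafellar}. Mixed differences over an array are used in multi-index Monte Carlo \cite{HNT}. Lemma \ref{lem:fix} is the multilevel Picard estimator for a contraction; compare \cite{BGJ,BJKK}. To pass to networks we fix the random bits as in \cite{Adleman}, and we take a median of shifted approximations, a device used in \cite{LSYZ}. The new part is the array of Definition \ref{def:brk}, together with the proof that each of its entries costs only a constant factor more than its neighbours.

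Section \ref{sec:build} gives the definitions and statements in the order in which they build on each other. All proofs are in the Appendix.

\section{Building up towards $\fk^{\ve}$}\label{sec:build}

\subsection{Artificial Neural Networks}

We use the conventions of \cite{RPN}.

\begin{definition}
A neural network is a finite sequence $\nu$ of affine maps $\R^{l_0}\to\R^{l_1}\to\cdots\to\R^{l_D}$ with arbitrary real coefficients. Its instantiation $\inst(\nu)$ is their composition, with $\mathfrak r(y)=\max\{y,0\}$ applied componentwise after every map but the last. Its parameter count is $\param(\nu)=\sum_{i=1}^D l_i(l_{i-1}+1)$.
\end{definition}

\subsection{Dissipative Problems}

All functions below are measurable.

\begin{definition}[Dissipative problems]
Let $H\ges1$. A dissipative problem with lifetime $H$ consists of a sub-Markov kernel $P$ on a measurable space $E$ such that $\sum_{i\ges0}P^i1\les H$, and a function $f:E\times\R\to[-1,1]$ that is continuous and nonincreasing in its second argument. We write
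\[
\A=I-P,\qquad G=\A^{-1}=\sum_{i\ges0}P^i .
\]
The solution of the problem is the bounded function $u$ such that
\begin{equation}\label{eq:main}
\A u(x)=f(x,u(x))\qquad\text{for all }x\in E.
\end{equation}
\end{definition}

Thus $P$ describes a Markov chain that may die, and that visits at most $H$ states in expectation. Note that $\A1\ges0$. We often omit the argument $x$.

An algorithm pays one unit for simulating a transition from a state that it holds, for evaluating $f$, for an arithmetic operation or comparison, and for tossing a coin of a given bias. Separate calls to a randomized procedure use independent randomness.

\begin{lemma}\label{lem:max}
For every dissipative problem the following hold.
\begin{enumerate}
\item (Maximum principle.) If $w$ is bounded and $\A w\les0$ on $\{w>0\}$, then $w\les0$.
\item If $\phi:E\times\R\to\R$ is bounded, and is continuous and nonincreasing in its second argument, then $\A w=\phi(w)$ has exactly one bounded solution.
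\end{enumerate}
\end{lemma}

\subsection{Brackets}

A bracket is a pair of approximate solutions, one on each side of $u$. It is allowed an error $r$ in the argument of $f$ and an error $s$ in the equation.

\begin{definition}[Brackets]\label{def:bracket}
Let $r>0$. A bracket of scale $r$ is a triple $(W^-,W^+,s)$ of bounded functions on $E$, with $s>0$, for which there are functions $z^\pm$ such that, with $b^\pm=f(W^\pm+z^\pm)$,
\begin{equation}\label{eq:bracket}
|z^\pm|\les r,\qquad W^-\les W^+,\qquad b^+\les b^-,\qquad 0\les\pm(\A W^\pm-b^\pm)\les s .
\end{equation}
We call $s$ its slack, and $\rho=\A(W^--W^+)+3s$ its width.
\end{definition}

\begin{lemma}\label{lem:bracket}
Every bracket of scale $r$ satisfies:
\begin{enumerate}
\item $b^--b^++s\les\rho\les b^--b^++3s$,
\item $|b^\pm-\A W^+|\les\rho$ and $-2\rho\les\A(W^--W^+)\les\rho$,
\item $G\rho=W^--W^++3Gs\les3Gs$,
\item $|W^+-u|\les r+Gs$.
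\end{enumerate}
\end{lemma}

The width measures how much $f$ varies between the two ends of the bracket. Item (iii) is the gain that comes from dissipation. Summed along the chain, this variation is at most three times the slack, however steep $f$ may be.

\subsection{The $\brk_{k,j}$ Brackets}

\begin{definition}[The $\brk_{k,j}$ brackets]\label{def:brk}
For $k,j\in\N_0$ let $r_{k,j}=16^k\,2^{-j}H$. We define $\brk_{k,j}=(W^-,W^+,s)$ as follows.
\begin{enumerate}
\item If $k=0$, then $W^\pm=\pm G1$ and $s=2$.
\item If $k\ges1$ and $j=0$, then $W^\pm=Gf(\cdot,0)$ and $s=2^{1-k}$.
\item Let $k,j\ges1$. Write $r=r_{k,j}$ and
\[
U=\brk_{k-1,j},\qquad V=\brk_{k,j-1},\qquad O=\brk_{k-1,j-1}.
\]
Their scales are $r/16$, $2r$ and $r/8$. We denote the objects belonging to $U$ by $U^\pm$, $s_U$, $\rho_U$, $b_U^\pm$, and similarly for $V$ and $O$. Put
\begin{equation}\label{eq:s}
s=\tfrac18(\rho_U+s_V),\qquad Q=G(s_V-s).
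\end{equation}
Let $\psi=\psi(x,y)$ be the unique real root of
\begin{equation}\label{eq:psi}
\A U^+(x)+\rho_U(x)\,\psi=f\big(x,\,y+\tfrac{r}{16}\psi\big),
\end{equation}
and let $h(x,y)$ be the common value of the two sides. Let
\begin{equation}\label{eq:e}
e^\pm(y)=\min\left\{\frac{3r\pm(V^\pm-y)}{7r+Q},\ \frac{r/8\pm(U^\pm-y)}{r}\right\}.
\end{equation}
Then $W^\pm$ is the bounded solution of
\begin{equation}\label{eq:W}
\A W^\pm=h(W^\pm)\pm s\,e^\pm(W^\pm).
\end{equation}
\end{enumerate}
\end{definition}

The function $h$ is a version of $f$ whose slope is at most a constant times $s/r$. The term $\pm s\,e^\pm$ adds damping of the same order $s/r$. Equation \eqref{eq:W} is therefore well conditioned on the local time scale $r/s(x)$, which may differ greatly from state to state. The first entry of the minimum keeps $W$ close to $V$, and the second keeps $W$ essentially inside $U$. The term $Q$ compensates exactly for the change of slack from $V$ to $W$, so that errors do not build up as $j$ grows.

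\begin{figure}[ht]
\centering
\begin{tikzcd}[column sep=2.8cm,row sep=1.1cm]
O=\brk_{k-1,j-1}\arrow[r]\arrow[d]\arrow[dr,dashed] & U=\brk_{k-1,j}\arrow[d,"\text{less slack}"]\\
V=\brk_{k,j-1}\arrow[r,"\text{finer scale}"'] & W=\brk_{k,j}
\end{tikzcd}
\caption{One cell of the array. The quantity estimated is $W^\pm-U^\pm-V^\pm+O^\pm$.}
\end{figure}

\begin{lemma}\label{lem:brk}
Let $k,j\in\N_0$ and $r=r_{k,j}$. Then:
\begin{enumerate}
\item $\brk_{k,j}$ is well defined and is a bracket of scale $r$,
\item $s\les2$, \ $Gs\les2^{1-k}H$ \ and \ $\rho\les51s$,
\item if $k\ges1$ and $U=\brk_{k-1,j}$, then $U^--r/8\les W^\pm\les U^++r/8$ and $|\A(W^\pm-U^\pm)|\les51s$,
\item if $j\ges1$ and $V=\brk_{k,j-1}$, then $|W^\pm-V^\pm|\les5r$ and $|G(s_V-s)|\les r$.
\end{enumerate}
\end{lemma}

\subsection{Estimating the Brackets}

The brackets are functions on all of $E$ and are never stored. They are estimated on demand at single states. The next definition records the cost of doing so. It involves an absolute constant $p\ges2$, which is fixed in Lemma \ref{lem:fix}.

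\begin{definition}[Prices and coins]
Let $A\ges1$.
\begin{enumerate}
\item Let $\phi$ and $w>0$ be functions on the same set. We say that $\phi$ has price $A$ in units $w$ if a procedure, given $x$ and $\alpha\in(0,1]$, estimates $\phi(x)$ with root mean square error at most $\alpha w(x)$ and expected cost at most $A\alpha^{-p}$. If no units are named, then $w=1$.
\item Let $m:E\to(0,1/4]$. An $m$-coin of price $A$ is a procedure that, given $x$, succeeds with a probability $\hat m(x)\in[0.9\,m(x),1.1\,m(x)]$ and has expected cost at most $A\,m(x)$, where $\hat m$ has price $A$ in units $m$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fix}
Let $q=1-2^{-12}$. There are absolute constants $p\ges2$ and $K$ with the following property. Let $R$ be a sub-Markov kernel on $E$ that can be sampled from every state at expected cost at most $A$. Let $\Gamma:E\times[-6,6]\to[-20,20]$ have price $A$ and be $q$-Lipschitz in its second argument. If $Y:E\to[-6,6]$ satisfies $Y=R[\Gamma(\cdot,Y(\cdot))]$, then $Y$ has price $KA$.
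\end{lemma}

\begin{lemma}\label{lem:price}
There is an absolute constant $K$ with the following property. Let $n\in\N$ satisfy $H\les2^n$, and let $\tau=2^{-5n-11}$. Let $0\les k\les n$ and $0\les j\les5n$, and put $r=r_{k,j}$ and $A=K^{n+k+j}$. Then for $\brk_{k,j}$:
\begin{enumerate}
\item $W^\pm$ and $Gs$ have price $A$ in units $r$,
\item $\A W^\pm$ and $s$ have price $A$ in units $s$,
\item there is an $m$-coin of price $A$, where $m=2^8\tau s/r$.
\end{enumerate}
\end{lemma}

Estimating the corner $\brk_{n,5n}$ of the array gives our main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following properties, for every dissipative problem with lifetime $H$, every $x\in E$ and every $\ve\in(0,1]$.
\begin{enumerate}
\item The algorithm estimates $u(x)$ with root mean square error at most $\ve$, at expected cost at most $(2H/\ve)^C$.
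\item This remains true if it evaluates, in place of $f$, any function within $(2H/\ve)^{-C}$ of $f$. It needs only numbers with $O(\log(2H/\ve))$ binary digits.
\end{enumerate}
\end{theorem}

\subsection{Nested Expectations}

\begin{theorem}\label{thm:nested}
Let $H\in\N$ and $\ell\in[1,2]$. Let $X_0,\dots,X_H$ be a Markov chain whose transitions can be simulated. Let $v_H$ take values in $[0,1]$, let each $F_t(x,\cdot):[0,1]\to[0,1]$ be nondecreasing and $\ell$-Lipschitz, and put
\[
v_t(x)=F_t\big(x,\ \E[v_{t+1}(X_{t+1})\mid X_t=x]\big),\qquad 0\les t<H.
\]
Suppose that evaluating $v_H$ or $F_t$ costs one unit. Then, with an absolute constant $C$:
\begin{enumerate}
\item $v_0(x)$ can be estimated with root mean square error $\ve\in(0,1]$ at expected cost $(2H\ell^H/\ve)^C$,
\item if $\ell>1$, every algorithm with root mean square error at most $1/4$ on all instances has expected cost at least $\ell^{H/4}/3$ on some instance.
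\end{enumerate}
\end{theorem}

\subsection{The $\fk^{\ve}$ Network}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\begin{definition}[Semilinear Kolmogorov equations]\label{def:pde}
Let $d\in\N$, $T,L\ges1$ and $\lambda\ges0$. Let $\mu:\R^d\to\R^d$, $\sigma:\R^d\to\R^{d\times d}$, $g:\R^d\to\R$ and $F:[0,T]\times\R^d\times\R\to\R$ be $L$-Lipschitz. Assume that $|\mu(0)|$, $|\sigma(0)|$, $\sup|g|$ and $\sup|F(\cdot,\cdot,0)|$ are at most $L$, and that for all arguments
\begin{align}
(y-y')\big(F(t,x,y)-F(t,x,y')\big)&\les\lambda(y-y')^2,\label{eq:osF}\\
2\langle x-x',\mu(x)-\mu(x')\rangle+|\sigma(x)-\sigma(x')|^2&\les2\lambda|x-x'|^2.\label{eq:osX}
\end{align}
Let $X^{t,x}$ solve $dX=\mu(X)\,ds+\sigma(X)\,dB$ with $X_t=x$, where $B$ is a standard Brownian motion. We denote by $u$ the unique bounded continuous function such that
\begin{equation}\label{eq:FK}
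u(t,x)=\E\Big[g(X^{t,x}_T)+\int_t^TF\big(s,X^{t,x}_s,u(s,X^{t,x}_s)\big)\,ds\Big].
\end{equation}
\end{definition}

Existence and uniqueness follow from Banach's fixed point theorem. Equation \eqref{eq:FK} is the Feynman--Kac form of
\[
\partial_tu+\langle\mu,\nabla u\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^{\top}\nabla^2u)+F(t,x,u)=0,\qquad u(T,\cdot)=g .
\]
As usual, we assume that the data of the equation are approximated by a network.

\begin{theorem}\label{thm:fk}
There is an absolute constant $C$ with the following property. In the setting of Definition \ref{def:pde} let $\ve\in(0,1]$ and
\[
N=2\,d\,L\,T\,e^{\lambda T}/\ve .
\]
Let $\dat$ be a network whose instantiation approximates every entry of $(\mu(x),\sigma(x),g(x),F(t,x,y))$ within $N^{-C}$ for $(t,x,y)\in[0,T]\times[-N^C,N^C]^{d+1}$. Then there is a network $\fk^{\ve}$ such that:
\begin{enumerate}
\item $|u(t,x)-\inst(\fk^{\ve})(t,x)|\les\ve$ for all $(t,x)\in[0,T]\times[-L,L]^d$,
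\item $\param(\fk^{\ve})\les N^C\,\param(\dat)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For the heat equation, and for a Langevin equation with a convex potential, \eqref{eq:osX} holds with $\lambda=0$. If $F$ is nonincreasing in $y$, then $N=2dLT/\ve$. The size stays polynomial even when $L$ and $T$ grow like powers of $d/\ve$.
\end{remark}

\begin{remark}
Long horizons also give stationary equations. Let $w$ be a bounded solution of $\frac12\Delta w-\kappa w+F(x,w)=0$ on $\R^d$, where $0<\kappa\les1$, and $F$ is as above and nonincreasing in $y$. By the linear Feynman--Kac formula, $|w|\les L/\kappa$. By the same formula, $w$ is within $e^{-\kappa T}L/\kappa$ of $u(0,\cdot)$, where $u$ solves the parabolic problem with $g=0$ and nonlinearity $F-\kappa y$. Taking $T=\kappa^{-1}\log(3L/(\kappa\ve))$ gives networks for $w$ whose size is $\param(\dat)$ times a polynomial in $d$, $L$, $1/\kappa$ and $1/\ve$. No relation between $L$ and $\kappa$ is needed.
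\end{remark}

\section{Future Work}

Two questions are left open.
\begin{enumerate}[label=\arabic*.]
\item What is the smallest exponent in Theorem \ref{thm:main}? We did not try to optimize it. A practical method would have to share samples between the cells of the array.
\item Our construction uses the order of the real line throughout. We do not know whether dissipative systems, such as vector-valued monotone reaction--diffusion equations, can be solved at polynomial cost over long horizons.
\end{enumerate}

\newpage
\appendix
\section{Proofs}

\subsection{The Maximum Principle and Brackets}

\begin{proof}[Proof of Lemma \ref{lem:max}]
The sequence $P^i1$ is nonincreasing and its sum is at most $H$, so $P^i1\les H/(i+1)$. In Item (i) we have $w\les Pw\les Pw_+$ on $\{w>0\}$. Hence $w_+\les Pw_+$ everywhere, and $w_+\les P^iw_+\to0$.

For Item (ii), the map $y\mapsto y-\phi(x,y)$ is an increasing bijection of $\R$, and its inverse $J(x,\cdot)$ is $1$-Lipschitz. The equation says that $w$ is a fixed point of $w\mapsto J(\cdot,Pw)$. This map preserves bounded functions, and its $i$-th iterate has Lipschitz constant at most $H/(i+1)$ in the uniform norm. It therefore has exactly one fixed point.
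\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bracket}]
Write $\A W^\pm=b^\pm\pm a^\pm$ with $0\les a^\pm\les s$. Then $\rho=b^--b^++3s-a^+-a^-$, which gives Item (i) and in particular $s\les\rho$. Both differences $b^\pm-\A W^+$ lie in $[-s,b^--b^+]$, and $\A(W^--W^+)=\rho-3s$. Item (ii) follows. For Item (iii), apply $G$ to the definition of $\rho$.

On $\{u>W^++r\}$ we have $\A u=f(u)\les b^+\les\A(W^++r)$. On $\{u<W^+-r-Gs\}$ we have $\A u\ges b^+\ges\A(W^+-r-Gs)$. By the maximum principle both sets are empty, which is Item (iv).
\end{proof}

\subsection{The $\brk_{k,j}$ Brackets and Their Properties}

\begin{proof}[Proof of Lemma \ref{lem:brk}]
If $k=0$, take $z^\pm=0$. Then $\A W^\pm=\pm1$, so \eqref{eq:bracket} holds and $\rho=4$. The bracket does not depend on $j$, so Item (iv) is trivial.

If $k\ges1$ and $j=0$, take $z^\pm=-W^\pm$, which is allowed since $|W^\pm|\les G1\les r$. Then $b^\pm=\A W^\pm$ and $\rho=3s$. Item (iii) holds for $k=1$ because $|W^\pm|\les G1$ and $|\A(W^\pm-U^\pm)|\les2=2s$. It holds for $k\ges2$ because $W^\pm=U^\pm$.

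Now let $k,j\ges1$, and assume the lemma for all smaller values of $k+j$.

\medskip\noindent\textbf{Step 1: the slack.}
By Lemma \ref{lem:bracket}, $0<\rho_U\les2+3s_U\les8$. So $0<s\les2$, and
\[
Gs\les\tfrac18(3Gs_U+Gs_V)\les\tfrac78\,2^{1-k}H .
\]
If $j=1$, this gives $|Q|\les H\les r$. If $j\ges2$, let $s'$ be the slack of $\brk_{k,j-2}$. Then $s_V=(\rho_O+s')/8$, and Lemma \ref{lem:bracket}(iii) gives
\[
8Q=(O^--U^-)-(O^+-U^+)+3G(s_O-s_U)+G(s'-s_V).
\]
By Item (iv) for $U$ and for $V$, the right side is at most $13r/16+2r$ in absolute value. In both cases $|Q|\les r$. In particular $7r+Q\in[6r,8r]$.

\medskip\noindent\textbf{Step 2: the function $h$.}
The left side of \eqref{eq:psi} minus the right side is a continuous, strictly increasing function of $\psi$ onto $\R$. So the root is unique, and it is nonincreasing in $y$. If the argument $y+r\psi/16$ decreased when $y$ increased, the right side would not decrease, and hence neither would $\psi$. This is a contradiction. Therefore
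\begin{equation}\label{eq:psilip}
\psi(x,\cdot)\text{ is nonincreasing and }(16/r)\text{-Lipschitz}.
\end{equation}
We claim that
\begin{align}
y\ges U^++r/8\ &\Longrightarrow\ h(y)\les\A U^+,\label{eq:h1}\\
y\les U^--r/8\ &\Longrightarrow\ h(y)\ges\A U^-,\label{eq:h2}\\
U^--r/8\les y\les U^++r/8\ &\Longrightarrow\ |\psi(y)|\les3.\label{eq:h3}
\end{align}
Each claim follows by inserting a test value for $\psi$ in \eqref{eq:psi}. We use Lemma \ref{lem:bracket}(ii) and the fact that $U$ has scale $r/16$.

For \eqref{eq:h1} insert $0$. The right side is then at most $b_U^+\les\A U^+$, so the root is at most $0$.

For \eqref{eq:h2} insert $\psi_0=\A(U^--U^+)/\rho_U\les1$. The argument of $f$ is then at most $U^--r/16$. So the right side is at least $b_U^-\ges\A U^-$, and the root is at least $\psi_0$.

For \eqref{eq:h3} insert $3$. The argument is at least $U^-+r/16$, so the right side is at most $b_U^-\les\A U^++\rho_U$. Then insert $-3$. The argument is at most $U^+-r/16$, so the right side is at least $b_U^+\ges\A U^+-\rho_U$.

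\medskip\noindent\textbf{Step 3: a truncated equation.}
Let $\bar e^\pm$ be $e^\pm$ clipped to $[0,1]$. The functions $h\pm s\bar e^\pm$ are bounded, continuous and nonincreasing in $y$. By Lemma \ref{lem:max}, there are bounded $W^\pm$ such that
\[
\A W^\pm=h(W^\pm)\pm s\,\bar e^\pm(W^\pm).
\]
On $\{W^->W^+\}$ we have $\A(W^--W^+)\les h(W^-)-h(W^+)\les0$. On $\{W^+>U^++r/8\}$ we have $\bar e^+(W^+)=0$, so $\A W^+\les\A U^+$ by \eqref{eq:h1}. On $\{W^-<U^--r/8\}$ we likewise have $\A W^-\ges\A U^-$ by \eqref{eq:h2}. The maximum principle and $\A1\ges0$ now give
\begin{equation}\label{eq:nest}
U^--r/8\les W^-\les W^+\les U^++r/8 .
\end{equation}
Put $z^\pm=r\psi(W^\pm)/16$, so that $b^\pm=h(W^\pm)$. By \eqref{eq:h3}, $|z^\pm|\les r$. Since $h$ is nonincreasing, $b^+\les b^-$. Hence $(W^-,W^+,s)$ is a bracket of scale $r$.

\medskip\noindent\textbf{Step 4: comparison with $V$.}
We show that
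\begin{equation}\label{eq:track}
-3r\les\pm(V^\pm-W^\pm)\les4r+Q .
\end{equation}
We give the argument for the upper sign. The lower sign follows by replacing $(W^+,V^+,U^+,O^+,b^+,b_V^+)$ with $-(W^-,V^-,U^-,O^-,b^-,b_V^-)$, and $f(y)$ with $-f(-y)$.

The scales of $W$ and $V$ add up to $3r$. So on $\{W^+>V^++3r\}$ we have $b^+\les b_V^+$, and also $\bar e^+(W^+)=0$. There $\A W^+=b^+\les\A V^+$, and the maximum principle gives the first inequality.

On the set $\{V^+-W^+>4r+Q\}$ we have $W^+<V^+-3r$, and so $b^+\ges b_V^+$. Item (iii) for $V$ and Item (iv) for $U$ give
\[
V^+\les O^++r/4\les U^++9r/16 .
\]
Hence on this set both entries of the minimum in \eqref{eq:e} exceed $1$ at $y=W^+$, and $\A W^+=b^++s$. Since $\A Q=s_V-s$, on this set
\[
\A(V^+-W^+-4r-Q)\les(b_V^++s_V)-(b^++s)-(s_V-s)\les0 .
\]
The maximum principle gives the second inequality.

\medskip\noindent\textbf{Step 5: conclusion.}
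By \eqref{eq:track}, the first entry of the minimum in $e^\pm(W^\pm)$ lies in $[0,1]$. By \eqref{eq:nest}, the second is nonnegative. So the clipping is inactive and $W^\pm$ solves \eqref{eq:W}. The solution is unique by the maximum principle, and Item (i) follows.

By \eqref{eq:h3} and $\rho_U\les8s$ we have $\rho\les6\rho_U+3s\les51s$, which completes Item (ii). By \eqref{eq:h3} and Lemma \ref{lem:bracket}(ii) we have $|\A(W^\pm-U^\pm)|\les5\rho_U+s\les41s$. Together with \eqref{eq:nest} this is Item (iii). Item (iv) follows from \eqref{eq:track} and $|Q|\les r$.
\end{proof}

\subsection{Prices, Coins and the Main Estimate}

Here $K$ and $K'$ denote absolute constants whose values may change from one use to the next.

\begin{proof}[Proof of Lemma \ref{lem:fix}]
Let $\beta=(1-q)/2$ and $\gamma=q+\beta<1$. We construct estimators $Y_i(x)\in[-6,6]$ whose root mean square error is at most $6\gamma^i$ at every state. Start with $Y_0=0$.

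Given $Y_l$, let $\Gamma_l(x)$ be obtained by running $Y_l(x)$ and then estimating $\Gamma(x,Y_l(x))$ with accuracy $\beta\gamma^l$. As an estimate of $\Gamma(x,Y(x))$, it has root mean square error at most $(6q+\beta)\gamma^l$. Put $\Gamma_{-1}=0$. Then $\Gamma_l(x)-\Gamma_{l-1}(x)$ has $L^2$ norm at most $27\gamma^l$.

For an integer $M$, let $Y_{i+1}(x)$ be the number
\[
\sum_{l=0}^{i}\frac{1}{M^{i+1-l}}\sum_{a=1}^{M^{i+1-l}}\big(\Gamma_l(X_{l,a})-\Gamma_{l-1}(X_{l,a})\big),
\]
clipped to $[-6,6]$. Here the $X_{l,a}$ are independent samples of $R(x,\cdot)$, and a sample that dies contributes $0$. The expectations telescope, so the bias before clipping is at most $(6q+\beta)\gamma^i$. The variance is at most $27^2\sum_{l\les i}\gamma^{2l}M^{l-i-1}$. This is at most $(\beta\gamma^i)^2$ for a large absolute constant $M$, which does not depend on $p$. The error is thus at most $(6q+2\beta)\gamma^i<6\gamma^{i+1}$.

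Now fix $p\ges2$ such that $\gamma^{-p}\ges8M$. The largest expected cost $c_i$ of $Y_i$ satisfies
\[
c_{i+1}\les\sum_{l=0}^iM^{i+1-l}\big(c_l+c_{l-1}+KA\gamma^{-pl}\big),\qquad c_{-1}=0 .
\]
Since $\sum_{l\les i}M^{i+1-l}\gamma^{-pl}\les\frac17\gamma^{-p(i+1)}$, induction gives $c_i\les KA\gamma^{-pi}$. Given $\alpha$, take the least $i$ with $6\gamma^i\les\alpha$.
\end{proof}

The next lemma collects three rules for combining estimates.

\begin{lemma}\label{lem:rules}
Let a bounded number of functions $\phi_i$ have price $A$ in units $w_i$.
\begin{enumerate}
\item If all $w_i\les Kw$, then a linear combination of the $\phi_i$ with bounded constant coefficients has price $K'A$ in units $w$.
\item If $|\phi_1|\les Kw_1$, $|\phi_2|\les K$ and $w_2=1$, then $\phi_1\phi_2$ has price $K'A$ in units $w_1$.
\item Let $|\phi|\les K$. Suppose that, for every $\alpha\in(0,1]$, a rule of cost at most $K/\alpha$ turns numbers $\hat\phi_i$ into a number within $K(\Delta+\alpha)$ of $\phi$ whenever $\Delta=\sum_i|\hat\phi_i-\phi_i|/w_i\les1/K$. Then $\phi$ has price $K'A$.
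\end{enumerate}
\end{lemma}

\begin{proof}
Estimate every $\phi_i$ with accuracy a small constant times $\alpha$. Item (i) is then the triangle inequality in $L^2$. For Item (ii), clip $\hat\phi_2$ to $[-K,K]$ and write the error as $(\hat\phi_1-\phi_1)\hat\phi_2+\phi_1(\hat\phi_2-\phi_2)$. For Item (iii), clip the output to $[-K,K]$, and return $0$ if the rule is undefined. The error is then at most $2K^2\Delta+K\alpha$ for every value of $\Delta$.
\end{proof}

Item (iii) applies in particular to a quotient $\phi_1/\phi_2$ if $w_1=w_2=w$, $|\phi_1|\les Kw$ and $\phi_2\ges w/K$.

\begin{proof}[Proof of Lemma \ref{lem:price}]
Since $s\les2$ and $r\ges2^{-5n}$, we have $m\les1/4$ throughout the array.

Let $k=0$ or $j=0$. Then $s$ and $m$ are known constants, and $\A W^\pm$ is $\pm1$ or $f(\cdot,0)$. Tossing a coin of bias $m$ gives an $m$-coin of price $1/m=2^{O(n)}$. The functions $W^\pm$ and $Gs$ have the form $G\phi$ with $|\phi|\les2$. We estimate them by averaging the sum of $\phi$ along simulated paths. The length of a path has mean at most $H$ and second moment at most $2G(G1)\les2H^2$. So their price in units $r$ is also $2^{O(n)}$.

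Now let $k,j\ges1$, and suppose that the three items hold for $U$, $V$ and $O$ with some price $A$. It suffices to prove them for $W$ with price $KA$. Call a function \emph{cheap} in given units if it has price $KA$ in those units. By Definition \ref{def:brk} and Lemma \ref{lem:brk},
\begin{equation}\label{eq:units}
s_U\les\rho_U\les8s,\qquad s_V\les8s,\qquad s_O\les8s_V,\qquad 8s\les51s_U+s_V .
\end{equation}
The scales of the four brackets are comparable. We also have
\[
8s=\A U^--\A U^++3s_U+s_V,\qquad 8Gs=U^--U^++3Gs_U+Gs_V .
\]
So by Lemma \ref{lem:rules}(i), $s$ is cheap in units $s$, $\rho_U$ is cheap in units $s_U$, and $Gs$ and $Q$ are cheap in units $r$. Put
\[
Z^\pm=U^\pm+V^\pm-O^\pm .
\]
For the same reason, $Z^\pm$ is cheap in units $r$ and $\A Z^\pm$ is cheap in units $s$.

\medskip\noindent\textbf{Step 1: the coin.}
By \eqref{eq:s}, \eqref{eq:units} and the values of the scales,
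\[
\tfrac1{128}(m_U+m_V)\les m\les\tfrac12(m_U+m_V).
\]
Toss the coins of $U$ and $V$ at $x$. At least one succeeds with probability $\pi=\hat m_U+\hat m_V-\hat m_U\hat m_V$. This lies between $0.75(m_U+m_V)$ and $1.1(m_U+m_V)$, so $m/\pi\in[1/141,2/3]$. By Lemma \ref{lem:rules}, $\pi$ is cheap in units $m$, and $m/\pi$ is cheap.

If both coins fail, the new coin fails. Otherwise estimate $m/\pi$ with accuracy $1/2000$, clip the estimate to a number $\theta\in[0,1]$, and succeed with probability $\theta$. The probability of success is
\[
\hat m=\pi\,\E\theta\in[0.9m,1.1m].
\]
The expected cost is at most $KA(m_U+m_V)+KA\pi\les K'Am$. The function $\E\theta$ is cheap, since we can average $\lceil\alpha^{-2}\rceil$ copies of $\theta$ and $p\ges2$. Hence $\hat m$ is cheap in units $m$, and Item (iii) holds.

\medskip\noindent\textbf{Step 2: the kernel.}
Run the lazy chain $P_\tau=(1-\tau)I+\tau P$ from $x$. Toss the new coin at every visit to a state, including the first, and stop at the first success. Let $R(x,\cdot)$ be the law of the state at which we stop, with total mass less than one if the chain can die first. For bounded $\phi$ we have $R\phi=\hat m\phi+(1-\hat m)P_\tau R\phi$. Equivalently,
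\begin{equation}\label{eq:R}
\A R\phi=\frac{s}{r\omega}\,(\phi-R\phi),\qquad\text{where}\quad\omega=\frac{m(1-\hat m)}{2^8\,\hat m}\in\Big[\frac1{512},\frac1{230}\Big].
\end{equation}
By the maximum principle, $R\phi$ is the only bounded solution of this linear equation. The function $\omega$ is cheap.

The expected sum of $\hat m$ over all tosses is the probability of a success, and so it is at most $1$. A toss at $x$ costs at most $KAm(x)$ in expectation, and a step of the chain costs at most a constant times as much as a toss. Hence $R$ can be sampled at expected cost $K'A$, however many steps this takes.

\medskip\noindent\textbf{Step 3: the contraction.}
Fix a sign and let $Y=(W^\pm-Z^\pm)/r$. By Lemma \ref{lem:brk}(iv), $|Y|\les5+5/16\les6$. Equation \eqref{eq:W} reads $\A Y=(s/r)\,\Phi(Y)$, where
\[
\Phi(y)=\frac{\rho_U}{s}\,\psi(Z^\pm+ry)\pm e^\pm(Z^\pm+ry)+\frac{\A U^+-\A Z^\pm}{s}.
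\]
By \eqref{eq:psilip}, \eqref{eq:units} and \eqref{eq:e}, all difference quotients of $\Phi$ lie in $[-129,-1/8]$. By Lemma \ref{lem:brk}(iii) for $W$ and for $V$,
\[
s\,|\Phi(Y)|=|\A(W^\pm-U^\pm)-\A(V^\pm-O^\pm)|\les51s+51s_V\les459s .
\]
Let $\Gamma(y)=y+\omega\Phi(y)$ for $|y|\les6$. Its difference quotients lie in $[0,1-2^{-12}]$. Also $|\Gamma(Y)|\les8$, so $|\Gamma|\les20$. Since $\A Y=\frac{s}{r\omega}(\Gamma(Y)-Y)$, uniqueness in \eqref{eq:R} gives $Y=R[\Gamma(\cdot,Y)]$.

\medskip\noindent\textbf{Step 4: evaluating $\Gamma$.}
Let $|y|\les6$ and $a=Z^\pm+ry$. Then $|a-W^\pm|\les12r$. So $|\psi(a)|\les195$ by \eqref{eq:psilip} and \eqref{eq:h3}. Write $v=\A U^+$. Replace $a$, $v$, $\rho_U$ in \eqref{eq:psi} by numbers $\hat a$, $\hat v$, $\hat\rho$ with $\hat\rho\ges\rho_U/2$, and put
\[
t=\frac{16\,|\hat a-a|}{r}+\frac{2\,|\hat v-v|+390\,|\hat\rho-\rho_U|}{\rho_U}.
\]
At the test value $\psi(a)+t$, the new left side is at least $h(a)$ and the new right side is at most $h(a)$. At $\psi(a)-t$ the reverse holds. So the root moves by at most $t$. Bisection on $[-200,200]$ finds the new root within $\alpha$ using $O(\log(2/\alpha))$ evaluations of $f$. Now $a$ is cheap in units $r$, and $v$ and $\rho_U$ are cheap in units $s_U\les\rho_U$. By Lemma \ref{lem:rules}(iii), $\psi(Z^\pm+ry)$ is a cheap function of $(x,y)$.

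The first entry of the minimum in $e^\pm(a)$ is a quotient whose numerator is $O(r)$ and whose denominator lies in $[6r,8r]$. The second entry is linear, and $|e^\pm(a)|\les13$. So $e^\pm(a)$ is cheap. Both $\rho_U$ and $|\A U^+-\A Z^\pm|\les2\rho_U+51s_V$ are $O(s)$, so the other two quotients in $\Phi$ are cheap. By Lemma \ref{lem:rules}, $\Phi$ and $\Gamma$ are cheap.

\medskip\noindent\textbf{Step 5: conclusion.}
By Lemma \ref{lem:fix}, $Y$ is cheap. Hence $W^\pm=Z^\pm+rY$ is cheap in units $r$. Evaluating the Lipschitz function $\Phi$ at an estimate of $Y$ shows that $\Phi(Y)$ is cheap. Hence $\A W^\pm=\A Z^\pm+s\,\Phi(Y)$ is cheap in units $s$. Items (i) and (ii) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Round $H$ up to a power of two and let $n=\lceil\log_2(8H/\ve)\rceil$. The bracket $\brk_{n,5n}$ has scale $r=2^{-n}H\les\ve/8$, and $Gs\les\ve/4$. By Lemma \ref{lem:bracket}(iv), $|W^+-u|\les3\ve/8$. By Lemma \ref{lem:price} with $\alpha=1$, we can estimate $W^+(x)$ with error $r$ at expected cost $K^{7n}$. This is at most $(2H/\ve)^C$, and Item (i) follows.

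For Item (ii), observe that the requested accuracy $\alpha$ shrinks by at most a constant factor when one bracket calls a neighbour. So only accuracies $\alpha\ges2^{-O(n)}$ are ever requested, and the induction is needed only for these. All units are at least $2^{-O(n)}$, and all estimated functions are bounded by $2^{O(n)}$. We may therefore clip every estimate and round it to $O(n)$ binary digits. This adds an arbitrarily small fraction of its allowed error. In Step 1 above, $\hat m$ is by definition the success probability of the procedure that is actually run, so \eqref{eq:R} remains exact.

The function $f$ is used in two places. An error $\eta$ in its values changes the estimates of $f(\cdot,0)$ and $Gf(\cdot,0)$ by $O(H\eta)$ in $L^2$. It changes the result of a bisection by at most $\eta/\hat\rho$, because the difference of the two sides of \eqref{eq:psi} increases with slope at least $\hat\rho$. Both effects are negligible for a suitable $\eta=2^{-O(n)}$.
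\end{proof}

\subsection{Nested Expectations}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Extend each $F_t(x,\cdot)$ to $\R$ by constants. The functions $\ell^{t-H}v_t$ satisfy a recursion of the same kind with the $1$-Lipschitz maps $y\mapsto\ell^{t-H}F_t(x,\ell^{H-t-1}y)$. So for Item (i) we may assume $\ell=1$, at the price of replacing $\ve$ by $\ell^{-H}\ve$.

Let $E$ be the set of pairs $(t,x)$, and let $P$ be the kernel of the chain, which dies after time $H$. Its lifetime is $H+1$. Put $F_H(x,\cdot)=v_H(x)$, $\eta=\ve/(2H+2)$, and
\[
J(y)=(1-\eta)F_t(x,y)+\eta y .
\]
Then $J$ is an increasing bijection of $\R$ with difference quotients in $[\eta,1]$. It maps $[0,1]$ into itself, and there it is within $\eta$ of $F_t$. So the solution of $u=J(Pu)$ takes values in $[0,1]$ and is within $\ve/2$ of $v$.

The function $y-J^{-1}(y)$ is continuous and nonincreasing. Let $f$ be this function clipped to $[-1,1]$. Since $|u-Pu|\les1$, we have $\A u=f(u)$. We can evaluate $f$ to any inverse polynomial accuracy by bisection. Theorem \ref{thm:main} now gives Item (i).

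For Item (ii) let $a=\lceil1/\log_2\ell\rceil\les2/\log_2\ell$ and $D=\lfloor H/a\rfloor$. Let the chain descend a binary tree of depth $D$. It waits $a-1$ steps at each inner vertex and then moves to a uniformly random child. The leaves carry values in $\{0,1\}$, and any remaining steps use the identity map. Use $F(y)=\max\{0,1-\ell(1-y)\}$ at vertices of even depth and $F(y)=\min\{1,\ell y\}$ at vertices of odd depth. Since $\ell^a\ges2$, these vertices compute the AND and the OR of their children.

Starting from the root, select both children of each selected AND vertex and one child of each selected OR vertex. Give the value $1$ to exactly the selected leaves. There are $2^{\lceil D/2\rceil}\ges\ell^{H/4}/\sqrt2$ of them. The root has value $1$, and changing any one selected leaf to $0$ changes it to $0$. By Chebyshev's inequality, the algorithm determines the value of the root with probability at least $3/4$. So on this instance it must read each selected leaf with probability at least $1/2$. Summing over the selected leaves gives Item (ii).
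\end{proof}

\subsection{The $\fk^{\ve}$ Network}

\begin{proof}[Proof of Theorem \ref{thm:fk}]
Write $a\lesssim b$ if $a\les N^cb$ for an absolute constant $c$, and write $\|\cdot\|$ for the $L^2$ norm. Let $n$ be a power of two that is comparable to a sufficiently large fixed power of $N$. Put $\delta=T/n$ and $t_l=l\delta$.

\medskip\noindent\textbf{Step 1: removing $\lambda$.}
The function $\bar u=e^{\lambda(t-T)}u$ satisfies \eqref{eq:FK} with the nonlinearity
\[
\bar F(t,x,y)=e^{\lambda(t-T)}F(t,x,e^{\lambda(T-t)}y)-\lambda y ,
\]
which is nonincreasing in $y$ by \eqref{eq:osF}. Write $\bar F(t,x,\bar u)=\bar F(t,x,0)-\kappa(t,x)\bar u$ with $\kappa\ges0$ bounded. The linear Feynman--Kac formula gives $|\bar u|\les L(1+T)$. From now on we clip the last argument of $\bar F$ to this range. Then $\bar F$ is bounded and Lipschitz with constants $\lesssim1$, and $\bar u$ is unchanged.

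\medskip\noindent\textbf{Step 2: a finite chain.}
A \emph{data gate} takes the binary digits of a point of a dyadic grid in the domain of $\dat$. It returns the binary digits of the values of $\inst(\dat)$ there, rounded down to a dyadic grid. Both meshes are fixed negative powers of $N$. If $C$ is large enough, a Boolean circuit of size $N^{O(1)}$ with data gates can evaluate $\mu$, $\sigma$, $g$ and $\bar F(t_l,\cdot,\cdot)$ for $x\in[-n,n]^d$ to all the inverse polynomial accuracies needed below. Constants such as $e^{\lambda t_l}$ are stored in tables.

Split $\R$ into $n^3$ intervals of equal standard Gaussian measure. Let $\chi(w)$ be the endpoint nearest to $0$ of the interval containing $w$. The bounded intervals have total length $O(\sqrt{\log n})$, and each of the two tails contributes $O(n^{-3})$ to the mean square error. So $\E|\chi(w)-w|^2=O(n^{-3}\log n)$ for a standard Gaussian $w$. The variable $\chi(w)$ can be drawn from a table with $3\log_2n$ fair bits.

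The states of our chain are the pairs $(l,z)$ with $0\les l\les n$ and $z\in n^{-2}\Z^d\cap[-n,n]^d$. From $(l,Y_l)$ with $l<n$, a fixed circuit computes a point $Y_{l+1}\in n^{-2}\Z^d$ at distance $\lesssim n^{-2}$ from
\begin{equation}\label{eq:euler}
Y_l+\delta\,\mu(Y_l)+\sqrt\delta\,\sigma(Y_l)\,\chi\big(\Delta B_l/\sqrt\delta\big),\qquad\Delta B_l=B_{t_{l+1}}-B_{t_l},
\end{equation}
where $\chi$ acts on each coordinate. The chain dies when it leaves the box, and after time $n$. Let $P$ be its kernel. Let $\tilde u$ solve $\A\tilde u=f(\tilde u)$, where
\[
f((l,z),y)=\delta\,\bar F(t_l,z,y)\quad\text{for }l<n,\qquad f((n,z),y)=g(z).
\]
After rescaling $\tilde u$ and $f$ by a factor $\lesssim1$, this is a dissipative problem with lifetime $n+1$.

\medskip\noindent\textbf{Step 3: the discretization error.}
Let $(t,x)\in[0,T]\times[-L,L]^d$. Call a state $(i,z)$ \emph{close} to $(t,x)$ if $0\les t_i-t\les2\delta$ and $|z-x|\les2\sqrt d/n$. We claim that then
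\begin{equation}\label{eq:disc}
|\bar u(t,x)-\tilde u(i,z)|\lesssim n^{-1/2}.
\end{equation}
Let $X=X^{t,x}$. By \eqref{eq:osX} with $x'=0$,
\[
2\langle y,\mu(y)\rangle+|\sigma(y)|^2\les(2\lambda+1/T)|y|^2+N^c\qquad\text{for all }y\in\R^d.
\]
It\^o's formula and Gronwall's inequality give $\|X_s\|\lesssim1$, and hence $\|X_s-X_{s'}\|\lesssim|s-s'|^{1/2}$. Start the chain at $Y_i=z$ and drive it by the same Brownian motion. For this estimate only, continue it outside the box by \eqref{eq:euler}. The error $D_l=Y_l-X_{t_l}$ satisfies $\|D_i\|\lesssim n^{-1/2}$ and
\[
D_{l+1}=D_l+\delta\big(\mu(Y_l)-\mu(X_{t_l})\big)+\big(\sigma(Y_l)-\sigma(X_{t_l})\big)\Delta B_l+\xi_l+\zeta_l .
\]
Here $\xi_l=\int_{t_l}^{t_{l+1}}(\sigma(X_{t_l})-\sigma(X_s))\,dB_s$ has conditional mean zero and $\|\xi_l\|\lesssim n^{-1}$. The remainder satisfies $\|\zeta_l\|\lesssim n^{-3/2}(1+\|D_l\|)$. Expanding the square and using \eqref{eq:osX}, we get
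\begin{align*}
\|D_{l+1}\|^2&\les(1+2\lambda\delta)\|D_l\|^2+N^c\big(n^{-3/2}\|D_l\|^2+n^{-3/2}\|D_l\|+n^{-2}\big)\\
&\les(1+2\lambda\delta+2/n)\|D_l\|^2+N^{c'}n^{-2}.
\end{align*}
Therefore $\|D_l\|^2\lesssim1/n$ for all $l$. By Chebyshev's inequality and a union bound, the chain leaves the box with probability $\lesssim1/n$.

Let $S_s=\bar u(s,X_s)$. Let $\tilde S_l=\tilde u(l,Y_l)$ while the chain is alive, and $\tilde S_l=0$ afterwards. Write $\E_l$ for conditional expectation at time $t_l$. While the chain is alive and $l<n$,
\[
\tilde S_l-\delta\bar F(t_l,Y_l,\tilde S_l)=\E_l\tilde S_{l+1},\qquad
S_{t_l}-\delta\bar F(t_l,Y_l,S_{t_l})=\E_lS_{t_{l+1}}+\eta_l,
\]
where $\eta_l=\E_l\int_{t_l}^{t_{l+1}}\big(\bar F(s,X_s,S_s)-\bar F(t_l,Y_l,S_{t_l})\big)\,ds$. Since $\bar F$ is nonincreasing in $y$,
\[
|S_{t_l}-\tilde S_l|\les\E_l|S_{t_{l+1}}-\tilde S_{l+1}|+|\eta_l| .
\]
The process $S$ is the sum of a martingale bounded by $N^c$ and an $N^c$-Lipschitz process. Orthogonality of martingale increments and the Cauchy--Schwarz inequality give
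\[
\sum_l\int_{t_l}^{t_{l+1}}\E|S_s-S_{t_l}|\,ds\lesssim n^{-1/2}.
\]
Hence $\sum_l\E|\eta_l|\lesssim n^{-1/2}$. Sum the previous inequality until the chain dies or reaches time $n$. The boundary terms contribute $\lesssim1/n+\|D_n\|$. Thus $\E|S_{t_i}-\tilde u(i,z)|\lesssim n^{-1/2}$. Finally $|\bar u(t,x)-\E S_{t_i}|\lesssim1/n$, and \eqref{eq:disc} follows.

By our choice of $n$, the number $e^{\lambda(T-t_i)}\tilde u(i,z)$ is therefore within $\ve/2$ of $u(t,x)$.

\medskip\noindent\textbf{Step 4: a circuit.}
Use Theorem \ref{thm:main} to estimate this number with root mean square error $\ve/6$. Abort the run when its cost exceeds $100$ times the bound on its expected cost. The answer is within $\ve/2$ with probability at least $3/4$. The chain has $n^{O(d)}$ states. By Hoeffding's inequality, the median of $O(d\log n)$ runs fails with probability less than the reciprocal of this number. So one choice of the random bits works at all states at once.

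With these bits fixed, we have a deterministic computation with $N^{O(1)}$ bit operations and data gates. The standard simulation of such computations turns it into a circuit of size $N^{O(1)}$, made of NAND gates and data gates.

\medskip\noindent\textbf{Step 5: a network.}
On bits, $\mathrm{NAND}(a,b)=1-\mathfrak r(a+b-1)$. A data gate is an affine decoding of bits, followed by $\dat$, followed by the extraction of digits. Each digit of a rounded output is a right-continuous step function of that output, with $N^{O(1)}$ jumps in the relevant range. On grid points the outputs take only finitely many values. Replace every jump by a ramp to its left, so narrow that its interior contains none of these values. One hidden layer then computes the digits exactly.

Arrange the gates one after another, and carry the $w=N^{O(1)}$ wires alongside by identity neurons. A layer of $\dat$ with $l_i(l_{i-1}+1)$ parameters then has at most $(1+w)^2$ times as many. So a network with $N^{O(1)}\param(\dat)$ parameters maps the digits of each state to the output of the circuit.

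It remains to pass from real inputs to states. For $a\in\{1,\dots,2d+3\}$, cut each of the $d+1$ input axes at the points of $\frac1n\big(\Z+\frac{a}{2d+3}\big)$. Assign to each resulting interval a grid time or a grid coordinate, in such a way that every $(t,x)$ is sent to a close state. The digits of this state are step functions of single coordinates, with $N^{O(1)}$ jumps. Replace the jumps by ramps so narrow that the ramps for different values of $a$ are disjoint, and compose with the network above. This gives networks $\nu_1,\dots,\nu_{2d+3}$. The output of $\nu_a$ is within $\ve$ of $u(t,x)$ unless some coordinate of $(t,x)$ lies on one of its ramps.

Each of the $d+1$ coordinates spoils at most one $\nu_a$. So at least $d+2$ of the $2d+3$ outputs are within $\ve$ of $u(t,x)$, and hence so is their median. The median is computed by sorting, with $O(d^2)$ copies of the network $\mathsf{Mxm}^2$ of \cite{RPN} for the maximum of two numbers. Let $\fk^{\ve}$ be the resulting network. It satisfies Items (i) and (ii).
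\end{proof}

\end{document}
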